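# Uncomputability of Capacity for Injective Deterministic Interference Channels with Intermittent Feedback and Uninformed Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user injective deterministic interference channel in which each output returns to its own sender through an erasure link. The erasure states reach both encoders with unit delay and are not given to the decoders. The capacity region has a single-letter description when feedback is never delivered, and also when it is always delivered. We prove that no algorithm, given such a channel and a rational delivery probability, approximates the sum capacity to a prescribed precision. Hence the class has no single-letter or finite-letter capacity formula with computable cardinality bounds. The alphabets and the delivery probability are part of the input. Our hard instances are nonlinear and have a small delivery probability.

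## I. Introduction

The injective deterministic interference channel (IC) is one of the few interference models whose capacity is known. Without feedback, El Gamal and Costa [1] showed that Han–Kobayashi coding [2] is optimal. Suh and Tse [3] obtained a single-letter capacity region under perfect output feedback.

Imperfect feedback is less well understood. Vahid, Suh and Avestimehr [4] gave bounds for rate-limited feedback. Karakus, Wang and Diggavi [5] considered feedback that is erased at random. They found the capacity region of the linear deterministic IC when the receivers know the erasures. Zaidi [6] formulated the problem for all injective deterministic channels, with the erasures revealed to the encoders only, and derived an inner bound from noisy network coding. Since both extreme cases are solved, one might expect a formula that interpolates between them.

In this paper, we show that the model of [6] has no such formula, because its sum capacity is uncomputable. Uncomputability or undecidability is known for channels with memory [7], network coding [8] and Gaussian networks [9]. Here it occurs with two users, a memoryless noiseless forward channel from a solved class, and one erasure state per feedback link. We reduce from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick [10], [11], whose undecidability builds on MIP\*=RE [12].

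## II. Problem Setup

All alphabets are finite, logarithms are in base 2, and $\bar p=1-p$. For $k\in\{1,2\}$, $\bar k$ denotes the other user. The outputs are
$$Y_3=f_3(X_1,T_2),\qquad Y_4=f_4(X_2,T_1),\qquad T_k=t_k(X_k),$$
where $f_3(x_1,\cdot)$ and $f_4(x_2,\cdot)$ are injective.

The state pairs $(S_{1i},S_{2i})$ are i.i.d. and independent of the messages, with $\Pr(S_k=1)=p$. After time $i$, both encoders learn both states, and Encoder $k$ learns $Y_{k+2,i}$ if $S_{ki}=1$. For definiteness $S_1$ and $S_2$ are independent; only their marginals enter the proofs.

**Definition 1.** The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. In a code of length $n$, the input $X_{ki}$ is a function of $W_k$ and of what Encoder $k$ has learned before time $i$. Decoder $k$ estimates $W_k$ from $Y_{k+2}^n$ alone. The capacity region $\mathcal C$ is the closure of the rate pairs attainable with vanishing average error probability, and $C_{\rm sum}=\max_{\mathcal C}(R_1+R_2)$.

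Let $\tilde T_i$ consist of the two states, of $T_{1i}$ if $S_{2i}=1$, and of $T_{2i}$ if $S_{1i}=1$. As observed in [6], injectivity makes $\tilde T_i$ known to both encoders, and $X_{ki}$ is a function of $(W_k,\tilde T^{i-1})$. Write $\mathbf S=(S_1^n,S_2^n)$, $\mathbf T=(T_1^n,T_2^n)$ and $\tilde{\mathbf T}=\tilde T^n$.

For fixed states, the message pairs that produce a given $\tilde T^i$ form a product set. Thus $W_1$ and $W_2$ are independent given $\tilde T^i$. They are likewise independent given $(\mathbf T,\mathbf S)$.

## III. Uncomputability of the Capacity Region

### A. Main Result

**Theorem 1.** Consider triples consisting of an injective deterministic IC, a rational $p\in(0,1/2]$ and an integer $R$. In the model of Section II, the set of triples with $C_{\rm sum}<R$ is not recursively enumerable. In particular, no algorithm computes $C_{\rm sum}$ to within $\epsilon$ from the channel, $p$ and a rational $\epsilon>0$.

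**Proof:** This is deduced from Theorem 2 at the end of Section IV.

### B. Comments

**Remark 1.** Suppose a region is described by finitely many non-strict linear inequalities in bounded rates and joint entropies. Suppose also that the inequalities, the factorization of the distribution, the number of letters and the auxiliary alphabets can be computed from the channel and $p$. If the region has sum rate below $R$, then by compactness a fine enough finite subdivision of the parameter space certifies this. So no such description equals $\mathcal C$ throughout the class. This applies in particular to regions of the form given in [6, Theorem 2].

**Remark 2.** The proof works at a sum rate that exhausts both output alphabets, which leaves no room to describe the erasures to the decoders. Each user sends a long *payload* that must reach both decoders. At each time, one bit chosen by the other user decides which decoder sees it. To benefit fully from feedback, the payload must essentially be duplicated across times. The steering bits must then change together on groups of times. One user's groups become the vertices of a graph and the other's become its edges. The remaining rate is a partition function of this graph, which detects its 4-cycles.

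**Remark 3.** Theorem 1 makes no claim about one fixed value of $p$, about linear channels, about decoders that know the states, or about approximation within a fixed number of bits.

## IV. A Family of Injective Deterministic Channels

We use the following result.

**Subgroup-test theorem** ([10, Main Theorem II] combined with TMIP\*=RE [11]). From a Turing machine $M$ one can compute a finitely generated free group, a ball $K$ around its identity $e$, and a family $\mathcal D$ of subsets of $K$, with the following property. Say that a point $x$ of an action *passes* if $\{g\in K:gx=x\}\in\mathcal D$.

- If $M$ halts, every point passes in some action on a nonempty finite set.
- Otherwise, there is $\epsilon>0$ such that at least a fraction $\epsilon$ of the points fail in every finite action.

Here the finitely many challenges of the test have been merged into one. In this section, constants in $O(\cdot)$ depend only on $M$.

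### A. Tiles

Form a $D\times D$ matrix $(g_{ab})$ with entries in $K$. It has a row and a column indexed by $0$. For each pair $g,g'\in K$ with $g'g\in K$, it also has three diagonal blocks equal to
$$\begin{pmatrix}g&g'g\\ e&g'\end{pmatrix}.$$
All entries outside these blocks, including row $0$ and column $0$, equal $e$. The *base graph* is the complete bipartite graph on the rows (left) and columns (right). Its edge from $a$ to $b$ has label $g_{ab}$, and the reverse edge has label $g_{ab}^{-1}$. The label of a walk is the product of its edge labels, with later steps on the left.

A *tile* $\alpha$ is a base node together with a map $\chi:K^4\to\{1,\dots,|K^4|\}$ such that $\{g\in K:\chi(g)=\chi(e)\}\in\mathcal D$. Here $K^4$ is the set of products of four elements of $K$.

A tile has $D$ *ports*, one for each incident base edge. The *color* of a port over the edge $ab$ consists of that edge and a function on $K^4\cap K^4g_{ab}$. The function is $g\mapsto\chi(g)$ for a left tile and $g\mapsto\chi(gg_{ab}^{-1})$ for a right tile. Let $8\nu(\alpha)$ be the number of oriented base 4-cycles starting at the node of $\alpha$ whose label $g$ satisfies $\chi(g)=\chi(e)$.

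A *configuration* $G$ is a finite set $V$ of vertices carrying tiles, with a partial matching of left ports to right ports of the same color. It is a simple bipartite graph. Let $\operatorname{miss}(G)$ count its unmatched ports and $\square(G)$ its 4-cycles.

Along a walk of at most four steps with label $g$, matching colors force $\chi_{\rm end}(e)=\chi_{\rm start}(g)$. Hence $\square(G)\le\sum_V\nu$. Define
$$\operatorname{def}(G)=\operatorname{miss}(G)+\sum_V\nu-\square(G).$$

**Lemma 1.** If $M$ halts, some nonempty configuration has $\operatorname{def}(G)=0$. Otherwise, there is $\epsilon_0\in(0,1)$ such that $\operatorname{def}(G)\ge\epsilon_0|V|$ for every configuration.

**Proof:** Suppose every point of a finite action on $X$ passes. Greedily paint $X$ with $|K^4|$ paints so that $gx$ and $x$ differ in paint whenever $g\in K^4$ and $gx\ne x$. Place a copy of $X$ over each base node, let $\chi_x(g)$ be the paint of $gx$, and join $(a,x)$ to $(b,g_{ab}x)$. The defect is zero.

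Conversely, take configurations with $\operatorname{def}(G)=o(|V|)$. After deleting $o(|V|)$ vertices and repairing $o(|V|)$ edges, the edges over each base edge form a bijection. Use the bijections over row $0$ and column $0$ to identify all fibers with the fiber $X$ over the left node $0$. We obtain permutations $\pi_{ab}$ of $X$. Write $\approx$ for agreement outside $o(|V|)$ points.

For all but $o(|V|)$ starting vertices, the lift of a base 4-cycle with label $g$ closes exactly when $\chi(g)=\chi(e)$. Apply this to cycles with label $e$.

- Cycles through row $0$ and column $0$ give $\pi_{ab}\approx\mathrm{id}$ whenever $g_{ab}=e$.
- Entries with inverse labels in different blocks then have approximately inverse permutations. Every label occurs in at least three blocks, so $\pi_{ab}\approx\pi_{g_{ab}}$ for permutations $\pi_g$ depending only on the label.
- The diagonal blocks give $\pi_{g'g}\approx\pi_{g'}\pi_g$.

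Thus, in the action defined by the generators' permutations, each $g\in K$ acts approximately as $\pi_g$. A cycle through row $0$, column $0$ and an entry $g$ now shows that, for almost all $x$, we have $gx=x$ exactly when $\chi_x(g)=\chi_x(e)$. Almost all points pass, so $M$ halts. ∎

We may assume that tiles exist, since otherwise $M$ is already known not to halt.

### B. An Entropy Problem for Two Bits

Let $\lambda=2^{-\Lambda D}$ for an integer $\Lambda$, and define
$$Z_G=\sum_{U\subseteq V}\lambda^{|U|}2^{e(U)},$$
where $e(U)$ counts the edges inside $U$. There are constants $C_0,\Lambda_0$ and a function $\psi(\lambda)=\lambda+O(\lambda^2)$, all computable from $D$, such that for $\Lambda\ge\Lambda_0$,
$$\big|\ln Z_G-|V|\psi-\lambda^4\square(G)\big|\le C_0\big(\lambda^2\operatorname{miss}(G)+\lambda^5|V|\big).\tag{1}$$

To see this, put $x=\lambda/(1+\lambda)$. Then $Z_G=(1+\lambda)^{|V|}\Xi$, where $\Xi$ sums $x^{\#\text{covered vertices}}$ over all edge sets. This is a polymer partition function whose polymers are connected edge sets. At most $C^j$ polymers with $j$ vertices contain a given vertex, for an explicit $C=C(D)$. By the Kotecký–Preiss criterion [13], $\ln\Xi$ is analytic and $O(|V|)$ in an explicit disk. Cauchy's estimate gives
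$$\ln\Xi=x^2N_1+x^3N_2+x^4\big(N_3+\square(G)-N_1/2-N_2\big)+O(x^5|V|),$$
where $N_j$ counts subtrees with $j$ edges. In a simple bipartite $D$-regular graph, $N_1,N_2,N_3$ are fixed multiples of $|V|$. Unmatched ports change them by $O(\operatorname{miss}(G))$. This proves (1).

A *type* is a pair $\tau=(\alpha,j)$ of a tile and one of its ports. We give each type two positive integer *sizes*.

- The sizes $w_1(\alpha,j)$ with $j<D$ are distinct powers of $D+1$, and $w_1(\alpha,D)=\sum_{j<D}w_1(\alpha,j)$.
- The size $w_2(\tau)$ is the index of the port's color in a list of all colors.

Bits $b_1,b_2$ determine two *routes* in $\{1,2\}$. Route 2 is $1+b_1$. Route 1 is $1+b_2$ if $j<D$, and $2-b_2$ if $j=D$. A set of typed positions is *balanced for $b_k$* if its total $w_{\bar k}$-size is divided equally between the two values of route $\bar k$.

A position is *open* if its tile is left and $b_2=0$, or its tile is right and $b_2=1$. Put $\varphi=(b_2,b_1)$ at an open position and $\varphi=(b_2,0)$ elsewhere. Its cost is
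$$c(\tau,b_2)=c_0+(\Lambda-\mathbb 1_{\rm left})b_2+\frac{\psi+\lambda^4\nu(\alpha)-C_0\lambda^5}{D\ln2},\tag{2}$$
where $c_0=3/4$ for left tiles and $c_0=1/4$ for right tiles. Increase $\Lambda_0$ so that $0\le c\le\Lambda+1$. The symbols $b_k$ and $\varphi$ also denote whole sequences.

**Lemma 2.**

(a) Let the positions be the ports of a configuration of defect zero. Let $b_2$ indicate the ports of a random vertex set $U$ with law $\lambda^{|U|}2^{e(U)}/Z_G$. Independently on each edge, let $b_1$ be $01$ or $10$ with equal probability. Then $H(\varphi)\ge\mathbb E\sum c$.

(b) If $M$ does not halt, then for all large $\Lambda$ there is $\beta>0$ with the following property. Fix a finite set $\mathcal I$ of typed positions and sequences $\tilde b_1,\tilde b_2$. Let $\mathcal F_k$ be a family of disjoint nonempty sets, called *cells*, each having more than $D$ elements or balanced for $\tilde b_k$. If each random $b_k$ arises from $\tilde b_k$ by complementing a union of cells of $\mathcal F_k$, then
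$$H(\varphi)-\mathbb E\sum_{\mathcal I}c\le-\beta|\mathcal I|.$$

**Proof:** (a) Consider an edge whose left and right values of $b_2$ are $x$ and $y$. The indicator that it has an open port is $1-x+xy$. Summing over edges gives
$$H(\varphi)-\mathbb E\sum c=\log Z_G-\frac{|V|\psi+\lambda^4\square(G)-C_0\lambda^5|V|}{\ln 2},$$
which is nonnegative by (1).

(b) Let $\operatorname{vis}(b_2)$ count the cells of $\mathcal F_1$ that contain an open position. Then $H(\varphi)\le H(b_2)+\mathbb E\operatorname{vis}$. By Gibbs' inequality, the quantity to be bounded is at most $\log Z'$, where
$$Z'=\sum_{\text{allowed }b_2}2^{\operatorname{vis}(b_2)-\sum c}.$$

Call a cell of $\mathcal F_2$ a *vertex* if it has at most $D$ elements and $\tilde b_2$ is constant on it. By balance and the choice of $w_1$, it consists of one position for each port of one tile. Call a cell of $\mathcal F_1$ an *edge* if it consists of one left and one right position. By balance, their colors agree.

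The vertices and the edges joining them form a configuration $G$. Let $n_1$ count the positions in no edge, and $n_2$ those in no vertex. Then $\operatorname{miss}(G)\le n_1+n_2$.

First set $b_2$ to zero outside the vertices. Each bit changed raises the exponent by at least $\Lambda-2$. A cell on which $\tilde b_2$ is not constant therefore contributes a factor at most $2\cdot2^{2-\Lambda}\le1$. Every other non-vertex cell has more than $D$ elements and contributes at most $1+O(\lambda^{1+1/D})$.

Next, a non-edge cell $\Gamma\in\mathcal F_1$ contributes at most
$$-|\Gamma|/12+\sum_{i\in\Gamma}b_{2i}$$
to $\operatorname{vis}-\sum c_0$. This is immediate unless $b_2=0$ on $\Gamma$ and $\Gamma$ contains a left position. In that case, either $\Gamma$ is two left positions and contributes $-1/2$, or $|\Gamma|\ge3$ and it contributes at most $(2-|\Gamma|)/4$. A position in no cell contributes at most $-1/4$.

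Apart from the last term of (2), the weight of a vertex set $U$ is thus at most $2^{-n_1/12}\lambda^{|U|}2^{e(U)}$, times a factor $4$ for each position of $U$ in no edge. Multiplying one vertex's weight by a bounded factor changes the logarithm of the sum by $O(\lambda)$. Therefore
$$\ln Z'\le\ln Z_G-\Big(\frac{\ln2}{12}-O(\lambda)\Big)n_1+O(\lambda^{1+1/D})n_2-\frac1D\sum_{\mathcal I}(\psi+\lambda^4\nu-C_0\lambda^5).$$
For small $\lambda$, (1) turns this into
$$\ln Z'\le-\frac{\lambda}{4D}(n_1+n_2)-\lambda^4\Big(\sum_V\nu-\square(G)\Big)+2C_0\lambda^5|V|.$$
By Lemma 1 and $|\mathcal I|=D|V|+n_2$, the right side is at most $-\epsilon_0\lambda^4|\mathcal I|/(2D)$ for small $\lambda$. ∎

### C. The Channels

Choose $\Lambda\ge\Lambda_0$, a rational $p\in(0,1/2]$ and a positive even integer $s$. Put $w=w_1+w_2$, $w^*=\max_\tau w(\tau)$ and $\ell=sw^*+\Lambda+4$. Compute nonnegative integers $\ell_v(\tau,b)$ such that
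$$0\le p\,\ell_v(\tau,b)-\Big[\ell-\frac{1+p^2}{2}\,s\,w(\tau)-c(\tau,b)\Big]\le2p.\tag{3}$$

User $k$ chooses

- a *header* $\sigma_k=(\tau_k,z_k)$, where $z_k$ has $\ell-sw(\tau_k)/2$ bits;
- a bit $b_k$;
- a *payload* $u_k$ of $sw_k(\tau_k)$ bits.

User 2 also chooses a string $v$ of $\ell_v(\tau_2,b_2)$ bits. Let $\theta_k$ collect the choices of user $k$, and let $\Theta$ be the alphabet of $\theta=(\theta_1,\theta_2)$.

Choose an integer $m\ge\log|\Theta|$, and regard $\Theta$ as a subset of $\mathbb F_{2^{m+1}}$. User 1 also chooses $\zeta$ from a fixed set of $2^m$ nonzero field elements. Define
$$T_1=(\zeta,\theta_1),\qquad T_2=\theta_2,\qquad X_k=(T_k,a_k,d_{k1},d_{k2},d_{k3}).$$
Here $a_k\in\mathbb F_{2^{m+1}}$, and the *fillers* $d_{k1},d_{k2},d_{k3}$ have $sw_1(\tau_k)$, $sw_2(\tau_k)$ and $s(w^*-w(\tau_k))/2$ bits. The outputs are
$$Y_{k+2}=(\zeta,\ a_k+\zeta\theta,\ O_k),\tag{4}$$
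where $O_k$ has $\ell+sw^*/2$ bits. If the headers differ, $O_k=0$. If both equal $(\tau,z)$, then
$$O_k=(z+\varphi,\ \hat u_{k1},\ \hat u_{k2},\ d_{k3}).$$
The two bits of $\varphi$ are padded with zeros and added modulo 2. We set $\hat u_{kj}=u_j$ if route $j$ equals $k$, and $\hat u_{kj}=d_{kj}$ otherwise.

Given $X_k$, the first two entries of (4) determine $T_{\bar k}$. So the channel is injective. Put
$$\pi=m+1+sw^*/2,\qquad y=m+\ell+\pi,\qquad R^*=y+\pi.$$
Each output has $y$ bits.

**Theorem 2.** If $M$ halts, then $C_{\rm sum}=R^*$ for every admissible $(\Lambda,p,s,m)$. If $M$ does not halt, then $C_{\rm sum}<R^*$ for some admissible $(\Lambda,p,s,m)$.

**Proof:** See Sections V and VI.

**Proof of Theorem 1:** The channels are computable from $M$ and the parameters. An enumeration of the triples with $C_{\rm sum}<R$ would, by Theorem 2, give an enumeration of the non-halting machines. An approximation algorithm would supply such an enumeration. ∎

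## V. Proof of Achievability (Theorem 2)

Suppose $M$ halts, and take a configuration of defect zero. We use block-Markov cooperation in the manner of Cover and Leung [14]. A block of $n$ uses consists of copies of the configuration, with one use per port. This fixes the types. Let $\bar w_k,\bar w,\bar\ell_v,\bar c$ be averages per use under the law of Lemma 2(a), and let $\bar H$ be the entropy of $\varphi$ per use. Then $\bar H\ge\bar c$.

In block $j$, user $k$ has a cooperative message $M_{kj}$. The two cooperative rates will sum to
$$R_c=\ell-s\bar w/2-\bar H.$$
By (3), $R_c\le p^2s\bar w/2+p\bar\ell_v$. Split $R_c$ so that user 1 has at most $p^2s\bar w_1/2$ and user 2 at most $p^2s\bar w_2/2+p\bar\ell_v$. All positive coded rates are then reduced by an arbitrarily small amount.

**Codebook Generation:** Generate the following independently for each block.

1. For each pair of previous cooperative messages, a uniform sequence $z^n$.
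2. For each $M_{kj}$, a uniform shift of user $k$'s payload sequence. For each $M_{2j}$, also a long uniform string at every use.
3. Codebooks for $b_2$ and $b_1$, i.i.d. over the copies with the law of Lemma 2(a). Their rates per copy are $H(b_2)$ and $H(\varphi|b_2)$.

**Encoding:** Both users place in their headers the $z^n$ selected by the previous cooperative messages. They send fresh messages on $b_1$ and $b_2$.

Each fresh payload bit is written twice. For user 1, the string at port $D$ of a vertex is the concatenation of the strings at its other ports. For user 2, the strings at the two ends of an edge are equal. The shifts are then added. The string $v$ is the prefix of the required length of the string selected by $M_{2j}$.

The entries $\zeta,a_k,d_{k3}$ carry uncoded data. The filler $d_{kj}$ carries uncoded data duplicated in the same pattern as payload $j$. The two copies of a bit always have opposite routes. Hence each decoder sees exactly one copy of every payload bit and of every duplicated filler bit of its own encoder.

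The initial and final cooperative messages are fixed to defaults.

**Decoding:** When an encoder overhears both copies of a payload bit, their sum reveals the sum of two shift bits. Encoder 1 also overhears bits of $v$. With high probability, Encoders 2 and 1 obtain
$$n\big(p^2s\bar w_1/2-o(1)\big)\quad\text{and}\quad n\big(p^2s\bar w_2/2+p\bar\ell_v-o(1)\big)$$
such checks, respectively. A wrong cooperative message passes each check independently with probability $1/2$. Both encoders therefore decode reliably.

From $z+\varphi$, each decoder successively decodes the codewords $z$, $b_2$ and $b_1$. The available mutual information for $z$ is $\ell-s\bar w/2-\bar H=R_c$ per use, and the other two rates were chosen to match. One block later, the decoder knows the current cooperative messages. It then recovers both payloads, $v$, and hence $\theta$. Finally it reads $a_k$ and its fillers.

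Each user sends $\pi$ bits per use through $a_k$ and the fillers. As the block length and then the number of blocks grow, the sum rate approaches
$$2\pi+m+s\bar w/2+\bar H+R_c=R^*.\qquad∎$$

## VI. Proof of the Converse (Theorem 2)

### A. A Lemma on Polymatroids

A polymatroid $r$ on $\mathcal I$ is a nondecreasing submodular set function with $r(\emptyset)=0$. Write $r(B|C)=r(B\cup C)-r(C)$. We assume $r(\{i\})\le w_i$ for integers $1\le w_i\le w^*$, and put $w(B)=\sum_Bw_i$ and $\mathsf w=w(\mathcal I)$.

For $J\subseteq\mathcal I$, let $P$ contain the elements of $J$ with probability $q$ and the others with probability $q'$, independently. Define
$$\gamma_J(q,q')=\mathbb E\,r(P)-q\bar q'\,r(J)-\bar qq'\,r(J^c)-qq'\,r(\mathcal I).$$
By submodularity, $\mathbb E\,r(P)$ is concave in the common inclusion probability of any group of elements [15]. Thus $\gamma_J$ is nonnegative and separately concave, and for $p\le1/2$,
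$$\gamma_J(q,q')\le\gamma_J(p,p)/p^2.\tag{5}$$
Define the following sum of three nonnegative terms:
$$\Delta(J)=[\mathsf w-r(J)-r(J^c)]+[2r(\mathcal I)-r(J)-r(J^c)]+\gamma_J(\tfrac12,\tfrac12).$$

**Lemma 3.** Given $w^*$, $D$ and $\eta>0$, there is $\delta>0$ with the following property. Suppose $|\mathcal I|\le n$ and a random set $J$ has $\mathbb E\Delta(J)\le\delta n$. Then there are a fixed partition of $\mathcal I$ into cells and random sets $\tilde J,A^*$ such that
$$I(J;\tilde J)\le\eta n,\qquad \mathbb E|J\triangle\tilde J\triangle A^*|\le\eta n.$$
The set $A^*$ is a union of cells $\Gamma$, each satisfying $|\Gamma|>D$ or $w(\Gamma\cap\tilde J)=w(\Gamma\setminus\tilde J)$.

The proof conditions on a sparse random sample, as in [16], and uses the orthogonal expansion on a biased cube [17].

**Proof:** Choose $\epsilon,\kappa,q_0,\delta$ in this order, each sufficiently small in terms of $\eta$ and its predecessors. Call a quantity *small* if these choices make its ratio to $n$ arbitrarily small. Constants in $O(\cdot)$ depend only on $w^*$ and $D$.

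Each of $w(J),w(J^c),r(J),r(J^c),r(\mathcal I)$ equals $\mathsf w/2+O(\Delta(J))$. Also,
$$r(B)\ge w(B)-\Delta(J)\quad\text{if }B\subseteq J\text{ or }B\subseteq J^c.\tag{6}$$
Let $P_q$ be a fresh i.i.d. subset of density $q$. Some value of $J$ has $\Delta(J)\le\delta n$, so (5) gives
$$f(q):=\mathbb E\,r(P_q)=(q-q^2/2)\mathsf w+O(\delta n).\tag{7}$$

Put $g_i(C)=w_i-r(\{i\}\,|\,C\setminus\{i\})$. This function is nonnegative and nondecreasing. Subadditivity gives $\sum_{i\in B}g_i(C)\le w(B)-r(B|C)$. Applying this to the two sides of such a $J$, we get
$$\sum_i g_i(C)=O(|C|+\delta n).\tag{8}$$

*Step 1: the difference of two samples is nearly independent of its complement.* Let $Q$ be an i.i.d. subset of density $\epsilon$, independent of $J$. Let $\tilde J$ be a conditionally independent copy of $J$ given $(Q,J\cap Q)$. Then $I(J;\tilde J)\le\epsilon n$, and $A=J\triangle\tilde J$ is disjoint from $Q$.

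The sets $J,\tilde J$ cut $\mathcal I$ into four parts. By separate concavity, $16f(1/2)$ is at least the sum of $r$ over their sixteen unions. Put $\Delta'=\Delta(J)+\Delta(\tilde J)+\delta n$. The four single parts contribute at least $\mathsf w-O(\Delta')$. Nine further unions contain one of $J,J^c,\tilde J,\tilde J^c$, and each contributes at least $\mathsf w/2-O(\Delta')$. The remaining nonempty unions are $A$ and $A^c$. Since $16f(1/2)=6\mathsf w+O(\delta n)$,
$$r(A)+r(A^c)-r(\mathcal I)=O(\Delta').$$
So $r(B|A^c)\ge r(B)-O(\Delta')$ for $B\subseteq A$. Taking $B=A\cap J$ and $B=A\setminus J$, and using (6), gives
$$\sum_{i\in A}g_i(A^c\cup C)=O(|C|+\Delta')\quad\text{for every }C.\tag{9}$$

*Step 2: a sparse set reveals a proportional share of almost every element.* Let $q\in[q_0,2q_0]$. Concavity and (7) imply $f'(q)=\bar q\mathsf w+O(\sqrt\delta n)$. Hence
$$\sum_i\mathbb Eg_i(P_q)=\mathsf w-f'(q)=q\mathsf w+O(\sqrt\delta n).$$
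Fix $J$ with $\Delta(J)\le\delta n$, and let $B\subseteq J$. Concavity in the sampling probability of $J^c$, with (6), gives
$$\mathbb E\,r(B\cup P_q)\ge q\mathsf w/2+\bar q\big(\bar q\,w(B)+q\mathsf w/2\big)-O(\delta n).$$
Subtracting (7) and using subadditivity,
$$\bar q\sum_{i\in B}\big(w_i-\mathbb Eg_i(P_q)\big)\ge\mathbb E\,r(B|P_q)\ge\bar q^2w(B)-O(\delta n).$$
The same holds for $B\subseteq J^c$. Choosing $B$ where $\mathbb Eg_i(P_q)>qw_i$, we conclude that
$$\sum_i|\mathbb Eg_i(P_q)-qw_i|=O(\sqrt\delta n).\tag{10}$$

*Step 3: elements of $A$ have heavy partners.* For $i\ne j$, let
$$\mu_{ij}=\mathbb E\big[g_i(P_q\cup\{j\})-g_i(P_q\setminus\{j\})\big].$$
These numbers are symmetric and nonnegative, and they sum to $-f''(q)$. By the estimate on $f'$, we can fix $q\in[q_0,2q_0]$ for which this sum is $O(n)$. Call $ij$ *heavy* if $\mu_{ij}\ge\kappa$. Let $d_i$ be the sum of the heavy $\mu_{ij}$ at $i$.

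Realize $P_q$ as a subsample of $Q$, and put $G_i=\mathbb E[g_i(P_q)|Q]/q$. Conditioning on $Q$ multiplies the variance of degree $j$ in the orthogonal expansion by at most $(q/\epsilon)^j$. Therefore
$$G_i=\frac{\mathbb Eg_i(P_q)}q+\sum_j\mu_{ij}\Big(\frac{\mathbb 1_{j\in Q}}\epsilon-1\Big)+\xi_i,\qquad \sum_i\mathbb E\xi_i^2=O(qn/\epsilon^2).$$
The heavy terms in the sum total at least $-d_i$. The other terms have mean zero, and their variances sum over $i$ to $O(\kappa n/\epsilon)$. With (10), $\mathbb E\sum_i(w_i-d_i-G_i)^+$ is small.

Since $Q\subseteq A^c$, we have $G_i\le g_i(A^c)/q$. Hence (9) shows that
$$\mathbb E\sum_{i\in A}(w_i-d_i)^+\quad\text{is small.}\tag{11}$$

*Step 4: the cells.* Consider the graph of heavy pairs. If $i$ has a neighbor in $C$, then $\mathbb Eg_i(C\cup P_q)\ge\kappa$. By (8), any $C$ has $O((|C|+qn)/\kappa)$ neighbors. By (9), the expected number of elements of $A$ with a neighbor outside $A$ is $O(qn/\kappa)$. The expected number of elements within distance $2D$ of these is $O(qn/\kappa^{2D+1})$, which is small.

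Make each component with at most $D$ elements a cell. In the larger components, choose a maximal family of disjoint connected sets of size $D+1$, and attach every other element to a nearest one. Each cell then has a root within distance $2D$ of all its elements. If $A'$ is the union of the cells whose roots lie in $A$, then $\mathbb E|A\triangle A'|$ is small.

For a cell $\Gamma$ with at most $D$ elements, put $\Gamma'=\Gamma\cap\tilde J$ and $\Gamma''=\Gamma\setminus\tilde J$. Averaging over a fresh $P_q$ only, let
$$e_\Gamma=w(\Gamma)-\mathbb E\,r(\Gamma'|P_q)-\mathbb E\,r(\Gamma''|P_q).$$
Subadditivity and (6) give $\sum_\Gamma e_\Gamma=O(qn+\Delta(\tilde J))$.

Up to $O(q)$, $\mu_{ij}$ equals $\mathbb E[r(\{i\}|P_q)-r(\{i\}|P_q\cup\{j\})]$. For $i,j\in\Gamma'$, this is at most $e_\Gamma$. For $j\in\Gamma''$, its sum over $i\in\Gamma'$ is at most
$$w(\Gamma')-\mathbb E\,r(\Gamma'|P_q\cup\{j\})\le w_j+e_\Gamma.$$
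All heavy partners of elements of $\Gamma$ lie in $\Gamma$. Thus $\sum_{\Gamma'}d_i\le w(\Gamma'')+O(e_\Gamma+q)$, and symmetrically. It follows that
$$|w(\Gamma')-w(\Gamma'')|\le\sum_{i\in\Gamma}(w_i-d_i)^++O(e_\Gamma+q).$$
The left side is an integer. By (11), the cells of this kind that lie in $A'$ and have $w(\Gamma')\ne w(\Gamma'')$ have small expected total size. Remove them from $A'$ to obtain $A^*$. ∎

### B. The Interference Is Almost Independent of the States

Consider codes with vanishing error probability, and put $n\rho_k=H(T_k^n|W_{\bar k},\mathbf S)$. Conditional independence of the messages gives $H(\mathbf T|\mathbf S)=n(\rho_1+\rho_2)$.

Let $\pi_k(T_1,T_2)$ be the logarithm of the number of possible values of $Y_{k+2}$ given $(T_1,T_2)$. Let $\Pi_k$ be its expected sum over time. We have $\pi_1+\pi_2=2\pi$ when the headers agree, and $\pi_1+\pi_2\le2\pi-1$ otherwise.

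Given $(W_k,\mathbf S)$, the sequences $Y_{k+2}^i$ and $T_{\bar k}^i$ determine each other. Fano's inequality therefore gives
$$nR_k\le H(Y_{k+2}^n)-n\rho_{\bar k}-I(\mathbf S;Y_{k+2}^n|W_k)+o(n),\tag{12}$$
$$nR_k\le n\rho_k+H(Y_{k+2}^n|\mathbf T)+o(n).\tag{13}$$
The state term in (12) appears because the decoders do not know $\mathbf S$.

Add these four inequalities, using $H(Y_{k+2}^n)\le ny$ and $H(Y_{k+2}^n|\mathbf T)\le\Pi_k$. This proves $C_{\rm sum}\le R^*$, and completes the first part of Theorem 2.

Now fix $\Lambda,p,s$, and suppose that $C_{\rm sum}=R^*$ for every admissible $m$. For codes approaching $R^*$, all the bounds just used are tight. The headers disagree at $o(n)$ times on average, and
$$\begin{aligned}
I(\mathbf S;Y_{k+2}^n|W_k)&=o(n),& H(Y_{k+2}^n)&=ny+o(n),\\
H(Y_{k+2}^n|\mathbf T)&=\Pi_k+o(n)=n\pi+o(n),& \rho_1+\rho_2&=m+\ell+o(1).
\end{aligned}\tag{14}$$

Put $B_i=(W_2,Y_4^{i-1})$. Draw $a_i'$ from the conditional law of $a_{2i}$ given $B_i$, independently of everything else. Estimate $\theta_i$ from $(Y_{4i},a_i')$ by
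$$\hat\theta_i=(a_{2i}+\zeta_i\theta_i-a_i')/\zeta_i.$$
Since $a_{2i}$ is a function of $(B_i,\mathbf S)$, (14) gives $\sum_iI(a_{2i};Y_{4i}|B_i)=o(n)$. By Pinsker's inequality, $(a_i',Y_{4i})$ and $(a_{2i},Y_{4i})$ are close in total variation on average over $i$. So $\hat\theta_i\in\Theta$ except with average probability $o(1)$.

If $\hat\theta_i\in\Theta$ and $\hat\theta_i\ne\theta_i$, then
$$\zeta_i=(a_{2i}-a_i')/(\hat\theta_i-\theta_i).$$
This places $\zeta_i$ in a set of at most $|\Theta|^2$ elements determined by $(a_{2i},a_i')$. If that event has probability $e_i$, then
$$H(\zeta_i|a_{2i},a_i')\le1+2\log|\Theta|+(1-e_i)m.$$
On the other hand, $\rho_2\le\log|\Theta|$, so
$$\frac1n\sum_iH(\zeta_i|a_{2i},a_i')\ge\frac1n\sum_iH(\zeta_i|B_i,\mathbf S)\ge\rho_1-\log|\Theta|\ge m-2\log|\Theta|-o(1).$$
The average of the $e_i$ is thus at most $(1+4\log|\Theta|)/m+o(1)$. Note that $\Theta$ does not depend on $m$.

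From now on, $o(n)$ refers to the limit $n\to\infty$ followed by $m\to\infty$. Fano's inequality gives $H(\mathbf T|W_2,Y_4^n)=o(n)$. With (14),
$$I(\mathbf S;\mathbf T)=o(n).\tag{15}$$
Consequently $H(\mathbf T)=n(m+\ell)+o(n)=I(\mathbf T;Y_{k+2}^n)+o(n)$. For every function $F'$ of $\mathbf T$, it follows that
$$H(\mathbf T|F')\le H(Y_{k+2}^n|F')-\Pi_k+o(n).\tag{16}$$

### C. The Payloads

Let $F$ consist of $\zeta^n$, both header sequences, and $\theta_i$ at the times when the headers disagree. Let $\mathcal I$ be the set of remaining times. The sequences $b=(b_1,b_2)$, $u_k$ and $\varphi$ are now restricted to $\mathcal I$.

Put $\mathcal G=(F,\tilde{\mathbf T})$. The two encoders' variables remain independent given $\mathcal G$, since $F$ can be revealed in steps that each involve only one encoder. Define
$$\Omega_k=(F,b,u_{\bar k}),\qquad h_k=H(u_k|\Omega_k),\qquad x_k=H(u_k|\Omega_k,\tilde{\mathbf T}).$$
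Let $\omega_k=\mathbb E\sum_{\mathcal I}w_k(\tau_i)$ and $\omega=\omega_1+\omega_2$. Let $J_k$ be the set of times at which payload $k$ is routed to Decoder 1.

Given $\Omega_k$ and the part of $u_k$ routed to Decoder $j$, that decoder's output has entropy at most $\Pi_j$. By (16),
$$H(\mathbf T|\Omega_k,u_{k,J_k})=o(n),\qquad H(\mathbf T|\Omega_k,u_{k,J_k^c})=o(n).\tag{17}$$
In particular, $h_k\le s\omega_k/2+o(n)$.

Also, $H(Y_3^n|F)\le H(\varphi|F)+n\pi+s\omega/2$, while $H(\mathbf T|F)\ge H(b|F)+h_1+h_2$. So (16) gives
$$h_1+h_2\le s\omega/2-H(b|F,\varphi)+o(n).\tag{18}$$

Marton's inequality [18] states that a law at divergence $d$ from a product law on $n$ coordinates can be coupled to it at expected Hamming distance $O(\sqrt{nd})$. By (15), we can therefore change $o(n)$ states on average and obtain i.i.d. states exactly independent of $\mathbf T$. This changes the conditional entropy of a payload by $o(n)$.

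Let $\gamma_k$ be the average of $\gamma_{J_k}(p,p)$ over the entropy polymatroids of $u_k$ given the values of $\Omega_k$. The definition of $\gamma_{J_k}$ and (17) yield
$$x_k\le\bar p^{\,2}h_k-\gamma_k+o(n).\tag{19}$$

We next bound the two terms of $H(\mathbf T|\mathbf S)=H(\tilde{\mathbf T}|\mathbf S)+H(\mathbf T|\tilde{\mathbf T})$. The headers at time $i$ are independent given $\tilde T^{i-1}$, and they almost always agree. By Fano's inequality, $\sum_iH(\sigma_{ki}|\tilde T^{i-1})=o(n)$. The current states are independent of the current inputs, so
$$H(\tilde{\mathbf T}|\mathbf S)\le p\Big[n(m+2)+s\omega+\mathbb E\sum_{\mathcal I}\ell_v\Big]+o(n).$$
Moreover, $H(F|\tilde{\mathbf T})\le\bar pnm+o(n)$, and $H(v|F,b,u_1,u_2)=o(n)$ by (17). Independence given $\mathcal G$ then gives
$$H(\mathbf T|\tilde{\mathbf T})\le\bar pnm+H(b|\mathcal G)+x_1+x_2+o(n).$$
Combining these bounds with (14) and (3), we obtain
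$$\bar p^{\,2}s\omega/2+\mathbb E\sum_{\mathcal I}c\le H(b|\mathcal G)+x_1+x_2+4pn+o(n).\tag{20}$$

This has two consequences. First, substitute (18) and (19). Using $H(b|F,\varphi)\ge H(b|\mathcal G,\varphi)$ and $H(b|\mathcal G,\varphi)\le2n$, we get
$$H(\varphi|\mathcal G)-\mathbb E\sum_{\mathcal I}c\ge-8pn-o(n).\tag{21}$$
Second, $c\ge0$ and $H(b|\mathcal G)\le2n$. So (19) and (20) imply
$$s\omega_k/2-h_k=O(n),\qquad\gamma_k=O(n),\qquad h_k-x_k=O((ps+1)n).\tag{22}$$
The constants here depend only on $M$.

### D. Conclusion of the Proof

For each value $g$ of $\mathcal G$, define the polymatroid
$$r_{k,g}(B)=\frac1sH(u_{k,B}\,|\,b_k,\mathcal G=g).$$
Given $g$, the set $J_k$ is in one-to-one correspondence with $b_{\bar k}$. By conditional independence, further conditioning on $(b_{\bar k},u_{\bar k})$ leaves $r_{k,g}$ unchanged. Thus one fixed polymatroid faces a random set $J_k$, as Lemma 3 requires.

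Consider first the entropy polymatroids of $u_k$ given $\Omega_k$, divided by $s$. By (17), (22) and (5), their average value of $\Delta(J_k)$ is $O(n/(sp^2))+o(n)$. Conditioning also on $\tilde{\mathbf T}$ changes each averaged entropy by at most $h_k-x_k$. Hence, for the polymatroids $r_{k,g}$,
$$\mathbb E\Delta(J_k)=O\Big(p+\frac1{sp^2}\Big)n+o(n).\tag{23}$$

Suppose $M$ does not halt. Fix $\Lambda$ and $\beta$ as in Lemma 2(b). Choose $\eta$ small, and take $\delta$ from Lemma 3. Then choose $p$ small and $s$ large. By (23) and Markov's inequality, Lemma 3 applies to both payloads outside a set of values $g$ of probability $\eta+o(1)$.

For each remaining $g$, it supplies reference sequences $\tilde b_1,\tilde b_2$ and two partitions. Conditioning on the references costs at most $2\eta n$ bits. After at most $2\eta n$ bit changes on average, $b_1$ and $b_2$ satisfy the hypothesis of Lemma 2(b). These changes affect entropy and cost by at most $C\eta\log(1/\eta)\,n$, where $C$ depends only on $\Lambda$. For the exceptional values of $g$, entropy minus cost is at most $2n$. Averaging gives
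$$H(\varphi|\mathcal G)-\mathbb E\sum_{\mathcal I}c\le-\beta n+C'\eta\log(1/\eta)\,n+o(n),$$
with $C'$ depending only on $M$ and $\Lambda$.

This contradicts (21) once $8p+C'\eta\log(1/\eta)<\beta$. Hence $C_{\rm sum}<R^*$ for some admissible $m$, which proves Theorem 2. ∎
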